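\documentclass[sigconf,nonacm]{acmart}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\relay}{\mathsf{relay}}
\newcommand{\shift}{\mathsf{shift}}
\newcommand{\clear}{\mathsf{clear}}

\begin{document}
\title{Irreducibility of Deterministic Multi-Clock Timed Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether deterministic timed automata with many clocks can always be assembled from automata with few clocks. If the clock resets are given, every such automaton splits into a cascade of one-clock components, each of which relabels the input events for the next. We prove that no decomposition of this kind exists in general when the resets are hidden. For every $k\geq2$, we construct a deterministic $k$-clock automaton whose language is not accepted by any cascade of components with fewer than $k$ clocks. It is also not definable in first-order metric logic over the events, extended with nested nondeterministic timed automata that have fewer than $k$ clocks. Each such composition does asymptotically no better than a coin on suitable random words. If it may guess auxiliary labels, it needs exponentially many guesses. We then determine the communication graphs on which every network of one-clock automata decomposes into $d$-clock components. For inputs with at most $W$ events per time unit, a fixed bound on the constants and $1\leq d<k$, the largest component needs $\Theta(W^{k-d})$ locations in the worst case. Finally, no bound on the clocks per cascade component suffices even for first-order definable targets. No finite set of timed components, together with all untimed ones, generates all deterministic one-clock languages by cascades.
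\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Learning a large system is easier when the system can be treated as a collection of small parts. For finite automata, there is a general theory of such parts. The theorem of Krohn and Rhodes~\cite{KR65} builds every finite automaton as a cascade of flip-flops and simple groups. Information in a cascade flows in one direction, so its components can be examined one after another.

For timed automata~\cite{AD94}, the critical resource is the number of clocks. Angluin's active learning framework~\cite{Ang87} was adapted to deterministic timed automata (DTA) with one clock in~\cite{ACZZZ20}. Teng, Zhang and An~\cite{TZA24} extended it to several clocks, at a cost governed by the number of clock regions, which is exponential in the number of clocks. Their learner either obtains the resets from a \emph{powerful teacher} or, facing a \emph{normal teacher}, guesses them.

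Reset information has a structural effect. Once the resets are known, each clock can be followed separately, and the target becomes a cascade of one-clock components. Without them, the clocks form a feedback loop: resets depend on guards, and guards depend on earlier resets. It is natural to hope that this loop belongs to the model rather than to its language. A timed Krohn--Rhodes theorem might remove it, perhaps at the price of many more components. Multi-clock learning could then be pursued with one-clock building blocks alone.

In this paper, we show that the loop cannot be removed in general, and we measure what is needed to get around it. The classical clock hierarchy~\cite{HKW95} does not settle the question, because a cascade may have arbitrarily many clocks in total.

The basic idea is to feed the automata with events spaced exactly $1/W$ apart. On such inputs, a $d$-clock component behaves as a finite automaton with $O(W^d)$ states. We design one fixed $k$-clock automaton that, for all large $W$, can perform every even permutation of $W^k$ of its states. These permutations form a simple group. By Krohn--Rhodes theory, a simple group that occurs in a composition must occur in one of its components, and every component is too small when $d<k$ and $W$ is large.

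Our contributions are the following.
\begin{itemize}
\item For each $k\geq2$, a $k$-clock DTA that is not equivalent to any cascade, or first-order combination, of automata with fewer clocks. The result extends to approximation on random words and gives an exponential lower bound on guessing (Theorem~\ref{thm:main} and Corollaries~\ref{cor:irred} and~\ref{cor:guess}).
\item An exact criterion, in terms of the communication graph and the set of clocks whose resets are revealed, for all networks on that graph to decompose (Theorem~\ref{thm:network}).
\item Matching upper and lower bounds on component size for inputs of bounded event rate (Theorem~\ref{thm:rate}).
\item A second method, without groups, that gives lower bounds for cascades on first-order definable targets and on one-clock targets (Theorems~\ref{thm:fo} and~\ref{thm:basis}).
\end{itemize}

These lower bounds concern what compositional hypotheses can express, and hold whatever algorithm produces them. They do not bound the running time of learners whose hypotheses are unrestricted DTAs.

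\paragraph{Structure}
Section~\ref{sec:prelim} fixes the models. Section~\ref{sec:prime} constructs the $k$-clock automaton. Sections~\ref{sec:with} and~\ref{sec:without} study decomposition with and without reset information. Section~\ref{sec:pursuit} presents the second method. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} lists open questions. The proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}
All alphabets are finite, and $\mathbb{B}=\{\top,\bot\}$.

\subsection{Timed automata}
A \emph{timed word} is a sequence $\omega=(\sigma_1,t_1)\cdots(\sigma_m,t_m)$ of letters $\sigma_i\in\Sigma$ and real delays $t_i\geq0$. Its $i$-th event has \emph{timestamp} $\tau_i=t_1+\cdots+t_i$. For $\alpha\in\Gamma^m$, we write $\omega\otimes\alpha$ for the timed word with the same delays and with letters $(\sigma_i,\alpha_i)$.

A \emph{timed automaton} $\A$ has finitely many locations, including an initial one and some accepting ones, and a finite set $\mathcal{C}$ of clocks. The clocks start at $0$ and grow at rate $1$. A transition reads a letter, checks a guard, and resets some clocks to $0$. Guards are conjunctions of comparisons of clocks with natural numbers. The accepted language is $\Lang(\A)$. By a DTA we mean a timed automaton with exactly one run on each timed word. Requiring a run to exist costs only a sink location.

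For a DTA $\A$ and $S\subseteq\mathcal{C}$, let $\Lang_S(\A)$ consist of the words $\omega\otimes\alpha$ such that $\omega\in\Lang(\A)$ and each $\alpha_i\in\mathbb{B}^S$ records which clocks of $S$ are reset at event $i$. For $S=\mathcal{C}$, this is the reset-timed language of~\cite{TZA24}. For $S=\emptyset$, it is $\Lang(\A)$.

\subsection{Cascades, logic and networks}
A \emph{timed transducer} is a DTA whose transitions also carry output letters. It replaces the letter of each event by an output letter and leaves the delays unchanged.

\begin{definition}[Cascade]
A cascade is a sequence $T_1,\dots,T_D$ of timed transducers, each reading the output of the previous one. It accepts an input if $T_D$ ends in an accepting location. Its \emph{width} is the largest number of clocks of any $T_j$.
\end{definition}

A component may copy its input into its output. Cascades therefore include Boolean combinations and arbitrary acyclic wirings of components. The next model also allows nondeterministic components and access to the future.

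\begin{definition}[First-order logic with timed automata]
Variables range over the events of a timed word. The logic $\FO$ has the atomic formulas $\sigma(x)$, $x<y$, $x=y$, $\tau_x\sim c$ and $\tau_y-\tau_x\sim c$, where $c$ is rational and $\sim$ is a comparison. It is closed under Boolean operations and $\exists$.

The logic $\FO[d]$ is also closed under the construct
\[ \mathcal{B}\,x.(\varphi_1,\dots,\varphi_r), \]
where $\mathcal{B}$ is a possibly nondeterministic timed automaton over $\mathbb{B}^r$ with at most $d$ clocks. This formula holds if $\mathcal{B}$ accepts the timed word obtained by relabelling each event $x$ with the truth values of $\varphi_1,\dots,\varphi_r$ at $x$. The $\varphi_i$ may have other free variables.
\end{definition}

Already $\FO$ contains metric temporal logic in the pointwise semantics, with past operators and punctual constraints. A \emph{$d$-clock composition} $\Hy$ is a cascade of width at most $d$ or a sentence of $\FO[d]$. Its \emph{components} are the automata occurring in it, and its language is $\Lang(\Hy)$.

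\begin{definition}[Network]
A network on a finite directed graph $(V,E)$ has a finite set of local states, an initial local state and one clock $c_i$ at each node $i$. At every event, all nodes move simultaneously. Node $i$ deterministically chooses its next state and whether to reset $c_i$. The choice depends on the letter, on comparisons of $c_i$ with natural numbers, and on the previous states of $i$ and of the nodes $j$ with $(j,i)\in E$. Acceptance is given by a set of tuples of local states.
\end{definition}

We identify a network with its product, which is a DTA with $|V|$ clocks.

\subsection{Krohn--Rhodes theory}
Let $G$ be a finite nontrivial simple group. A \emph{subgroup} of a monoid is a subsemigroup that is a group. A finite monoid is \emph{$G$-free} if none of its subgroups has $G$ as a quotient. A regular language is $G$-free if its syntactic monoid is. We use the following classical facts.

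\begin{theorem}[\cite{KR65,Eil76,Str94}]\label{thm:kr}
\begin{enumerate}
\item Submonoids, quotients, reversals and finite direct products of $G$-free monoids are $G$-free. Hence $G$-free languages are closed under Boolean operations, reversal and inverse morphisms.
\item Let $f$ be computed by an untimed deterministic letter-to-letter transducer whose transition monoid is $G$-free. If $R$ is a $G$-free language, so is $f^{-1}(R)$.
\item Untimed languages definable in first-order logic with order are $G$-free.
\end{enumerate}
\end{theorem}

Item (2) combines the wreath product principle with the fact that a simple group dividing a wreath product divides one of its factors. By reversal, it also holds for transducers reading from right to left.

\section{A $k$-clock automaton with a large simple group}\label{sec:prime}
Fix a graph $(V,E)$ and a set $U$ of $k\geq2$ nodes lying in one strongly connected component. We define a network $\N$ over the letters
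\[ \test_S\ (S\subseteq U),\qquad \relay,\qquad \shift_i\ (i\in U),\qquad \clear. \]

\begin{definition}[The network $\N$]
Each node stores a \emph{veto} bit and a \emph{postpone} bit, both initially $0$. Nodes outside $U$ never test or reset their clocks. At each event, a node $i\in U$ handles its clock as follows.
\begin{itemize}
\item If its postpone bit is $1$, it resets $c_i$ and clears that bit.
\item Otherwise, if $c_i\geq1$, the node \emph{fires}. If the letter is $\shift_i$ and its veto bit is $0$, it sets its postpone bit. In every other case of firing, it resets $c_i$.
\end{itemize}
Veto bits change in three ways.
\begin{itemize}
\item On $\test_S$, a node $i\in S$ that fires sets its veto bit to $1$.
\item On $\relay$, each node takes the disjunction of its own veto bit and those of its predecessors.
\item On $\clear$, all veto bits become $0$.
\end{itemize}
The network accepts when all veto bits are $0$.
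\end{definition}

Let $P_k$ be the language of $\N$ when the graph is a directed ring of $k$ nodes and $U=V$. It is accepted by a DTA with $k$ clocks and $4^k$ locations, whose guards use only $c_i<1$ and $c_i\geq1$.

Fix an even integer $W\geq\max(4,|V|)$. For $u\in\Sigma^*$, the \emph{grid word} $\langle u\rangle$ has the letters of $u$ and all delays equal to $1/W$. We divide it into \emph{rows} of $W$ events, with \emph{columns} $1,\dots,W$. Each row lasts one time unit.

Put $X=\{1,\dots,W\}^U$. A state of $\N$ at the end of a row is \emph{standard with vector $v\in X$} if all bits are $0$ and $c_i=1-v_i/W$ for all $i\in U$. Clock $c_i$ thus acts as a pointer to column $v_i$. The initial state is standard with vector $v^0=(W,\dots,W)$.

For $i\in U$ and $p\in X$, let $\pi_{i,p}$ be the following permutation of $X$. If $v_h=p_h$ for all $h\neq i$, it increases $v_i$ by one, cyclically. It fixes every other vector. Let $w_{i,p}$ consist of four rows. The first has in column $j$ the letter $\test_S$ with $S=\{h\in U\setminus\{i\}:p_h\neq j\}$. The other three are $\relay^W$, $\shift_i^W$ and $\clear^W$.

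\begin{lemma}\label{lem:instruction}
On the grid, $w_{i,p}$ leads from a standard state with vector $v$ to a standard state with vector $v\pi_{i,p}$. The row $\clear^W$ preserves standard states and their vectors.
\end{lemma}

\begin{example}
Take $k=2$, $W=4$, $i=1$ and $p_2=4$. The first row is $\test_{\{2\}}^3\test_\emptyset$. From $(4,4)$, node $2$ fires on $\test_\emptyset$, so no veto is raised. In the third row, node $1$ fires at time $3$ and postpones its reset until time $3.25$. The new vector is $(1,4)$. From $(4,2)$, node $2$ raises a veto, which reaches node $1$ during the second row. The vector does not change.
\end{example}

From now on, $G=\Alt(X)$ is the group of even permutations of $X$. It is simple because $|X|=W^k\geq5$.

\begin{lemma}\label{lem:group}
There are a multiple $\ell$ of $W$ and words $u_g\in\Sigma^\ell$, for $g\in G$, such that $u_g$ leads on the grid from any standard state with vector $v$ to a standard state with vector $vg$.
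\end{lemma}

Fix $i_0\in U$. Let $z$ be the row with $\test_\emptyset$ in its first $W/2$ columns and $\test_{\{i_0\}}$ in the others. For $N\geq1$, choose $g_1,\dots,g_N\in G$ independently and uniformly, and put
\[ \omega_N=\langle u_{g_1}\cdots u_{g_N}z\rangle . \]
By the two lemmas,
\begin{equation}\label{eq:member}
\omega_N\in\Lang(\N)\iff (v^0g_1\cdots g_N)_{i_0}\leq W/2 .
\end{equation}
Since $G$ is transitive on $X$, this event has probability exactly $1/2$.

\section{Decomposing DTA with reset information}\label{sec:with}
Suppose that the resets of a clock $c$ are written on the input, and let $K$ be the largest constant in use. A \emph{sensor} for $c$ is a transducer with one location and one clock. It resets its clock when the annotation says so. To each letter, it appends the interval among
\[ \{0\},(0,1),\{1\},\dots,\{K\},(K,\infty) \]
that contains the clock value before any reset at that event. Later components can then evaluate guards on $c$ without owning a clock for it.

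\begin{proposition}\label{prop:with}
Let $\A$ be a DTA with $k$ clocks, and let $S$ be a set of its clocks. Then $\Lang_S(\A)$ is accepted by a cascade of width at most $\max(1,k-|S|)$.
\end{proposition}

In particular, the language seen through the powerful teacher is accepted by a cascade of width one. To recover $\Lang(\A)$ from that cascade, it suffices to try the $2^{km}$ possible annotations of a word of length $m$. This observation is essentially contained in the Kleene theorem of~\cite{ACM02}. The next section shows that an exponential number of attempts is needed.

\section{Decomposing DTA without reset information}\label{sec:without}
We keep the notation of Section~\ref{sec:prime}.

\subsection{Compositions on the grid}
The \emph{$W$-size} of an automaton with $n$ locations, $d$ clocks and largest constant $K$ is $n(KW+2)^d$. On grid words, it behaves as a finite automaton with that many states. Indeed, each clock has one of the values $0,1/W,\dots,K$, or exceeds $K$.

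\begin{lemma}\label{lem:free}
If every component of a composition $\Hy$ has $W$-size less than $W^k$, then $\{u:\langle u\rangle\in\Lang(\Hy)\}$ is a $G$-free regular language.
\end{lemma}

The next lemma says that a $G$-free monoid loses all information about a product in $G$ on some choices of its factors. This remains true when it also reads an arbitrary fixed annotation.

\begin{lemma}\label{lem:switch}
Let $M$ be a finite $G$-free monoid, $\Theta$ a finite set, and $\eta:G\times\Theta\to M$ any map. There is $r\geq2$ with the following property. For all $\theta_1,\dots,\theta_r\in\Theta$, there is $\mu\in M$ such that every $g\in G$ has a factorization $g=g_1\cdots g_r$ with
\[ \eta(g_1,\theta_1)\cdots\eta(g_r,\theta_r)=\mu . \]
\end{lemma}

\subsection{Irreducibility}
Let $\Hy$ be a composition over $\Sigma\times\Gamma$, and fix $\alpha\in\Gamma^{N\ell+W}$. The \emph{advantage} of $\Hy$ with annotation $\alpha$ is
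\begin{align*}
\mathrm{adv}_N(\alpha)={}&\Pr[\omega_N\otimes\alpha\in\Lang(\Hy),\ \omega_N\in\Lang(\N)]\\
&-\Pr[\omega_N\otimes\alpha\in\Lang(\Hy),\ \omega_N\notin\Lang(\N)].
\end{align*}
Thus $\Hy$ classifies $\omega_N$ correctly with probability $1/2+\mathrm{adv}_N(\alpha)$.

\begin{theorem}\label{thm:main}
Suppose that every component of $\Hy$ has $W$-size less than $W^k$. There are $r\geq2$ and $0<\lambda<1$, independent of $N$ and $\alpha$, such that
\[ |\mathrm{adv}_N(\alpha)|\leq\lambda^{\lfloor N/r\rfloor} \]
for all $N\geq1$ and all $\alpha\in\Gamma^{N\ell+W}$.
\end{theorem}

There is no restriction on the number of components, their alphabets or their nesting depth, although $r$ and $\lambda$ depend on them. For a fixed $(k-1)$-clock composition, the assumption holds for all large even $W$. Taking $\Gamma$ to be a singleton gives our central statement.

\begin{corollary}[Irreducibility]\label{cor:irred}
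Let $k\geq2$. No $(k-1)$-clock composition has language $P_k$. Moreover, for each such composition and all sufficiently large even $W$, its probability of classifying $\omega_N$ correctly tends to $1/2$ as $N\to\infty$.
\end{corollary}

It follows that no finite collection of timed-automaton connectives, added to $\FO$, defines all DTA languages. The bound also survives a subexponential amount of guessing, whether the guesses describe resets or anything else.

\begin{corollary}[Guessing]\label{cor:guess}
Let $k\geq2$, and let $\Hy$ be a $(k-1)$-clock composition over $\Sigma\times\Gamma$. Suppose that sets $A_m\subseteq\Gamma^m$ satisfy
\[ \omega\in P_k\iff\omega\otimes\alpha\in\Lang(\Hy)\text{ for some }\alpha\in A_m \]
for every $m$ and every timed word $\omega$ of length $m$. Then there is $c>0$ such that $|A_m|\geq2^{cm}$ for infinitely many $m$.
\end{corollary}

\subsection{Networks and partial reset information}
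We now allow a teacher between the two extremes, who reveals the resets at a set $S$ of nodes.

\begin{theorem}\label{thm:network}
Let $(V,E)$ be a finite directed graph, $S\subseteq V$ and $d\geq1$.
\begin{enumerate}
\item If every strongly connected component has at most $d$ nodes outside $S$, then for every network $\A$ on $(V,E)$, the language $\Lang_S(\A)$ is accepted by a cascade of width at most $d$.
\item Otherwise, there is a network $\A$ on $(V,E)$ such that $\Lang_S(\A)$ is not the language of any $d$-clock composition.
\end{enumerate}
\end{theorem}

Thus the relevant parameter is the number of hidden clocks in a strongly connected component. The density of its edges is immaterial, and a one-way ring is already irreducible.

\subsection{Complexity}
A timed word has \emph{rate at most $W$} if every interval $[t,t+1)$ contains at most $W$ events. Under a fixed rate, clocks can be traded for locations. The following theorem determines the price.

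\begin{theorem}\label{thm:rate}
Let $1\leq d<k$.
\begin{enumerate}
\item Let $\A$ be a DTA with $n$ locations, $k$ clocks and constants at most $K$. For each $W\geq1$, some cascade of width at most $d$ agrees with $\A$ on all words of rate at most $W$. Its components have constants at most $K$ and at most $n(W(K+1)+2)^{k-d}$ locations each.
\item Let $W\geq\max(4,k)$ be even. Suppose that a $d$-clock composition, whose components have constants at most $K$, agrees with $P_k$ on all words of rate at most $W$. Then some component has at least $W^k/(KW+2)^d$ locations.
\end{enumerate}
\end{theorem}

For fixed $n$, $k$ and $K$, both bounds are of order $W^{k-d}$. In the worst case, each clock taken out of the feedback loop costs a factor $\Theta(W)$ in locations.

\section{Lower bounds without groups}\label{sec:pursuit}
The preceding argument leaves two possibilities open. First, untimed first-order languages need only flip-flops~\cite{MP71,KR65}, so first-order definable DTAs might decompose. Second, finitely many components with additional clocks might generate all one-clock languages. We exclude both for cascades.

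At a given point of a run, a component \emph{holds} a real number $t$ if one of its clocks was last reset at a time in $t+\mathbb{Z}$. The start of the run counts as a reset at time $0$.

\begin{lemma}\label{lem:blind}
Suppose that, after some input, $T_1,\dots,T_r$ hold no point of an open interval $I$. Assume that $I$ has length less than $1$ and lies after the last event. If a fixed sequence of letters is then read at strictly increasing times in $I$, the transitions taken by $T_1,\dots,T_r$ do not depend on those times. Afterwards, a point of $I$ is held by one of them only if it is the time of the last reset of one of their clocks.
\end{lemma}

We use this lemma to let a timestamp needed by the target escape from one further component in each round. Since information never flows backwards, the earlier components cannot recover it.

Let $d\geq1$ and $k=d+1$. The language $Q_d$ has alphabet $\{a,b,1,\dots,k\}$. Its words have the untimed form
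\[ (a^+i_1b)(a^+i_2b)\cdots(a^+i_mb)\,b,\qquad m\geq1. \]
The bracketed groups are \emph{rounds} $1,\dots,m$, and the $b$-events are numbered $b_0,\dots,b_m$. Put $z_0=0$. Round $r$ must contain at least $k$ events $a$ with timestamp at least $z_{r-1}+1$. Let $z_r$ be the timestamp of the $i_r$-th of them. The word belongs to $Q_d$ if, in addition, $b_r$ occurs at time $z_r+2$ for every $0\leq r\leq m$.

\begin{theorem}\label{thm:fo}
For every $d\geq1$, the language $Q_d$ is definable in $\FO$ and is accepted by a DTA with $d+2$ clocks. No cascade of width at most $d$ accepts it.
\end{theorem}

For $h\geq1$, the language $J_h$ consists of timed words of the form $a^*b$. Put $z_0=0$. As long as it exists, let $z_r$ be the timestamp of the $(h+1)$-st event $a$ with timestamp at least $z_{r-1}+1$. The word belongs to $J_h$ if $b$ occurs exactly one time unit after the last defined $z_r$.

\begin{theorem}\label{thm:basis}
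Let $n,d\geq1$ and $h>nd2^d$. The language $J_h$ is accepted by a one-clock DTA. It is not accepted by any cascade in which each component either has no clocks, or has at most $n$ locations and at most $d$ clocks.
\end{theorem}

\section{Related work}\label{sec:related}
\noindent\textbf{Learning timed automata.}
One-clock DTAs are learned by searching over resets in~\cite{ACZZZ20}, by constraint solving in~\cite{XAZ22}, and through a Myhill--Nerode characterization in~\cite{DGS26}. Waga~\cite{Waga23} and Teng, Zhang and An~\cite{TZA24} treat arbitrary DTAs. The distinction between known and guessed resets in~\cite{ACZZZ20,TZA24} prompted our question. Chen, Liu and Zhang~\cite{CLZ26} learn networks of real-time automata compositionally. There, a component resets its clock at each action in which it participates, so the resets are observable.

\noindent\textbf{Clocks and decomposition.}
Henzinger, Kopke and Wong-Toi~\cite{HKW95} show that additional clocks increase the expressive power of a single automaton. Asarin, Caspi and Maler~\cite{ACM02} reduce timed automata to one-clock automata using intersection and renaming. Herrmann~\cite{Her99} shows that renaming is necessary in their timed regular expressions. These are the closest earlier results we know. Renaming plays the role of our guesses, and Corollary~\ref{cor:guess} shows that it cannot be replaced by cascades or by first-order nesting of smaller automata.

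Acyclic networks of timed transducers suffice for the logic MITL~\cite{MNP06}, when the transducers may be nondeterministic. Hirshfeld and Rabinovich~\cite{HR07} prove that modalities of bounded quantifier depth cannot capture first-order metric logic over the reals with integer constants. Their parameter is quantifier depth, whereas we allow all of $\FO$ and bound the clocks. The use of bounded event rates to simplify timed languages goes back at least to Wilke~\cite{Wil94}. For infinite alphabets, Boja\'nczyk and Stefa\'nski~\cite{BS20} obtain a Krohn--Rhodes theorem under a single-use restriction on registers.

\noindent\textbf{Algebraic tools.}
Lemma~\ref{lem:free} follows the standard treatment of quantifiers by two-sided products of monoids~\cite{Str94}. Groups of Boolean matrices are studied in~\cite{MonP69}. Generating an alternating group by operations on the lines of a cube is also a known device; see, for example,~\cite{Kas07}. What we add is its realization by one fixed timed automaton at every sufficiently fine grid, and the resulting bounds.

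\section{Conclusion and Future work}\label{sec:conclusion}
With reset information, every DTA is a cascade of one-clock components. Without it, some $k$-clock DTAs cannot be built from components with fewer clocks, even approximately or with subexponentially many guesses. A learner that covers all DTA languages must therefore allow feedback between components, nondeterministic guessing, or components with arbitrarily many clocks.

We have not determined whether the least cascade width of a given DTA language is computable. Theorem~\ref{thm:network} answers this only for the worst network on each graph. It is also open whether the $d+2$ clocks in Theorem~\ref{thm:fo} can be reduced to $d+1$.

\appendix
\section{Proofs of Lemmas and Theorems}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:instruction}]
If $c_h=1-v_h/W$ at the start of a row, then $c_h$ first reaches $1$ in column $v_h$. If it is reset there, it stays below $1$ for the rest of the row and ends with value $1-v_h/W$ again. This proves the claim about $\clear^W$. It also shows that, in each of the first two rows of $w_{i,p}$, node $h\in U$ fires exactly once, in column $v_h$.

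In the first row, node $h$ raises a veto exactly when $h\neq i$ and $v_h\neq p_h$. There is a path of length less than $|V|\leq W$ from each node of $U$ to $i$. Hence, after the second row, the veto bit of $i$ is $0$ exactly when $v_h=p_h$ for all $h\neq i$.

In the third row, nodes other than $i$ reset when they fire, and so does $i$ if its veto bit is $1$. Otherwise, $i$ resets one event later. If $v_i<W$, this happens in column $v_i+1$, and $i$ fires and resets in that column of the fourth row. If $v_i=W$, it happens in column $1$ of the fourth row, and $i$ does not fire in that row. The fourth row clears all vetoes and sets no postpone bit. The final state is therefore standard with vector $v\pi_{i,p}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:group}]
Let $p\in X$ and $i\neq j$. The permutations $\pi=\pi_{i,p}$ and $\rho=\pi_{j,p}$ are cycles whose supports meet only in $p$. The conjugate $\pi^{-1}\rho\pi$ is the cycle $\rho$ with $p$ replaced by $p\pi$. Therefore $\pi^{-1}\rho^{-1}\pi\rho$ is a $3$-cycle on $\{p,p\pi,p\rho\}$.

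These triples form a connected hypergraph on $X$, since they link every point to its successor in each coordinate. For $|Y|\geq3$, the group $\Alt(Y)$ and a $3$-cycle whose support meets $Y$ generate the alternating group on the union of $Y$ and that support. Adding the triples one at a time shows that the $\pi_{i,p}$ generate a group containing $G$.

In a finite group, inverses are positive powers. By Lemma~\ref{lem:instruction}, each $g\in G$ is thus realized by a concatenation of words $w_{i,p}$. Padding with rows $\clear^W$ makes all lengths equal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:with}]
Start the cascade with one sensor for each clock in $S$. The last component simulates $\A$. It owns the clocks outside $S$ and takes the information about the other clocks from the sensors. It enters a rejecting sink if the resets of a simulated transition disagree with the annotation. By induction on the input, the sensors report the true intervals up to and including the first disagreement. Hence the cascade accepts exactly $\Lang_S(\A)$.
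\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
We first show that the monoid of $s\times s$ Boolean matrices is $G$-free when $s<W^k$. Let $H$ be a subgroup with identity $E$. Let $\Lambda$ be the set of unions of rows of $E$, where rows are viewed as subsets of $\{1,\dots,s\}$. Right multiplication by $B\in H$ maps $\Lambda$ into itself because $B=BE$. It is bijective on $\Lambda$ and preserves unions.

It therefore permutes the nonempty members of $\Lambda$ that are not unions of smaller members. There are at most $s$ of these, since each is a row of $E$. If $B$ fixes them all, it fixes every row of $E$, so $B=EB=E$. Hence
\[ |H|\leq s!<(W^k)!/2=|G|, \]
and $G$ is not a quotient of $H$.

Consequently, each component has a $G$-free transition monoid on the grid, whether it is deterministic or not. For a cascade, the lemma follows by applying Theorem~\ref{thm:kr}(2) repeatedly, from the last component to the first.

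For formulas, we use structural induction. Associate with a formula the untimed language of words in which each free variable marks exactly one position and the formula holds on the grid. The set of correctly marked words is first-order definable. On the grid, the metric atoms compare a position, or a difference of positions, with a fixed number. All atomic formulas are therefore first-order definable with order alone, and Theorem~\ref{thm:kr}(3) applies. Boolean operations and unused variables are covered by items (1) and (3).

Consider $\mathcal{B}\,x.(\varphi_1,\dots,\varphi_r)$. By induction and direct products, one morphism into a $G$-free monoid $M$ recognizes the languages of all $\varphi_i$. Fix the marks of the variables other than $x$. The truth values of the $\varphi_i$ at a position are determined by its letter and by the images in $M$ of the prefix before it and the suffix after it, both taken without a mark for $x$.

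A left-to-right transducer can append the prefix image to each letter. Its transition monoid is a submonoid of $M$. A right-to-left transducer can then append the suffix image and replace each letter by the vector of truth values. Its transition monoid is a submonoid of the reversal of $M$. The language of the formula is the inverse image of the grid language of $\mathcal{B}$ under these two passes, restricted to correctly marked words. It is $G$-free by Theorem~\ref{thm:kr}. Finally, $\exists x$ is the special case of an untimed automaton $\mathcal{B}$ with two states.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
For $\beta=\theta_1\cdots\theta_s\in\Theta^*$, let
\[ Y_\beta=\Big\{\Big(\prod_{j=1}^s\eta(g_j,\theta_j),\ \prod_{j=1}^sg_j\Big):g_1,\dots,g_s\in G\Big\}. \]
The map $\beta\mapsto Y_\beta$ is a morphism into the finite monoid of subsets of $M\times G$. By Ramsey's theorem, there is $r\geq2$ such that each word of length $r$ has a nonempty factor $\beta$ with $Y_\beta Y_\beta=Y_\beta$.

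Such a set $Y_\beta$ is a finite semigroup, and it projects onto $G$. Choose an idempotent $y$ in its minimal ideal. Then $H=yY_\beta y$ is a group that still projects onto $G$. Write its identity as $(e,1)$. The set $\{g:(e,g)\in H\}$ is a normal subgroup of $G$. If it were trivial, the projection of $H$ to $M$ would be injective, and $G$ would be a quotient of a subgroup of $M$. Since $M$ is $G$-free and $G$ is simple, we obtain $\{e\}\times G\subseteq Y_\beta$.

Write the given word as $\beta'\beta\beta''$. Choose any $(\mu',g')\in Y_{\beta'}$ and $(\mu'',g'')\in Y_{\beta''}$. Then $Y_{\beta'\beta\beta''}$ contains $\{\mu'e\mu''\}\times G$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:free}, the grid language of $\Hy$ is recognized by a morphism $\psi$ into a finite $G$-free monoid $M$. Put $\Theta=\Gamma^\ell$ and $\eta(g,\theta)=\psi(u_g\otimes\theta)$. Take $r$ from Lemma~\ref{lem:switch}.

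Fix $N$ and $\alpha$. Divide the indices $1,\dots,N$ into $\lfloor N/r\rfloor$ consecutive windows of length $r$ and a remainder. For window $j$, apply Lemma~\ref{lem:switch} to the corresponding part of $\alpha$. It gives a set $Z_j\subseteq G^r$ that has exactly one tuple with each product in $G$, and whose tuples all give the same element of $M$.

Call window $j$ \emph{good} if its random tuple belongs to $Z_j$. Windows are good independently, each with probability $|G|^{1-r}$. Put $\lambda=1-|G|^{1-r}$. The probability that none is good is $\lambda^{\lfloor N/r\rfloor}$.

Condition on $j$ being the first good window, and on all the $g_i$ outside that window. Its tuple is then uniform in $Z_j$. The answer of $\Hy$ is the same for all these tuples, while $g_1\cdots g_N$ is uniform in $G$. By~\eqref{eq:member}, membership in $\Lang(\N)$ has conditional probability $1/2$. This case therefore contributes $0$ to the advantage. The remaining case contributes at most $\lambda^{\lfloor N/r\rfloor}$ in absolute value.
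\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:irred}]
The finitely many components have $W$-size $O(W^{k-1})$, so Theorem~\ref{thm:main} applies for all large even $W$. The advantage tends to $0$. A composition with language $P_k$ would have advantage $1/2$ for every $N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:guess}]
Fix $W$ for which Theorem~\ref{thm:main} applies, and let $m=N\ell+W$. For $\alpha\in A_m$, the composition accepts $\omega_N\otimes\alpha$ only if $\omega_N\in P_k$. Its acceptance probability therefore equals $\mathrm{adv}_N(\alpha)$. Every word of $P_k$ of length $m$ is accepted with some $\alpha\in A_m$. The union bound gives
\[ 1/2\leq|A_m|\,\lambda^{\lfloor N/r\rfloor}. \]
This proves the claim for all large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
(1) Begin with sensors for the clocks in $S$. Continue with one transducer for each strongly connected component, in topological order. It simulates the nodes of that component, using its own clocks for the at most $d$ nodes outside $S$ and the sensor reports for the others. It appends to each letter the local states of its nodes before and after the event. It also appends a bit saying whether their resets agree with the annotation.

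The states of all predecessor nodes outside the component are thus available in its input. A final clockless automaton checks that no disagreement occurs and that the last tuple of local states is accepting. As in Proposition~\ref{prop:with}, the simulation is exact up to and including the first disagreement.

(2) Choose a set $U$ of $k=d+1$ nodes outside $S$ in one strongly connected component, and take the network $\N$ of Section~\ref{sec:prime}. The clocks in $S$ are never reset. Hence $\omega\in\Lang(\N)$ exactly when $\omega\otimes\alpha\in\Lang_S(\N)$ for the annotation $\alpha$ that reports no resets. A $d$-clock composition for $\Lang_S(\N)$ would have advantage $1/2$ with this annotation for all $N$. For large even $W$, this contradicts Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(1) Put $R=W(K+1)+1$ and $\tau_0=0$. In a word of rate at most $W$, no interval $[t,t+K+1)$ contains $R$ events. Hence $\tau_{i+R}-\tau_i>K$ whenever $i\geq0$ and event $i+R$ exists.

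The first component has $R$ locations and appends the index of each event modulo $R$. It is followed by $R$ sensors. Sensor $j$ resets its clock at the events whose index is congruent to $j$.

The last component simulates $\A$ and owns $d$ of its clocks. For each of the other $k-d$ clocks, it stores an element of $\mathbb{Z}_R\cup\{\infty\}$, initially $0$. A stored index $j$ means that the clock agrees with sensor $j$, and $\infty$ means that it exceeds $K$. When $\A$ resets the clock, the current index is stored. Otherwise, the stored index is replaced by $\infty$ as soon as its sensor reports a value above $K$.

A sensor reports a value above $K$ at every event at which it is reset. An outdated index is therefore never retained, and the simulation is exact. The last component has $n(R+1)^{k-d}$ locations, and the others have at most $R$.

(2) Grid words have rate at most $W$, so the composition has advantage $1/2$ for all $N$. By Theorem~\ref{thm:main}, some component has $W$-size at least $W^k$. Dividing by $(KW+2)^d$ gives the bound.
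\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blind}]
Consider a clock of one of these components at an event in $I$. If it was reset at an earlier event in $I$, its value lies in $(0,1)$. Otherwise, its value lies in a fixed open interval between consecutive integers, because the component held no point of $I$. The outcomes of all guards thus depend only on the earlier transitions. Induction on the events, and for each event on the components, proves the first claim.

A clock not reset in $I$ still accounts for no held point of $I$. A clock reset in $I$ accounts only for the time of its last reset, since $I$ has length less than $1$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fo}]
\emph{Upper bounds.} During round $r$, one clock measures the time since $z_{r-1}$. The other $k$ clocks are reset, in order, at the first $k$ events $a$ of the round at which that clock is at least $1$. At $b_{r-1}$, the automaton checks that the first clock equals $2$. The clock selected by $i_r$ then takes over its role. The assignment of roles is stored in the location, and $b_m$ is checked in the same way. This uses $k+1=d+2$ clocks.

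The untimed format is first-order definable. By induction on $r$, the timing conditions are equivalent to the following two.
\begin{itemize}
\item The event $b_0$ occurs at time $2$.
\item Each round $r$ has at least $k$ events $a$ at distance at most $1$ before $b_{r-1}$, and the $i_r$-th of them occurs exactly $2$ time units before $b_r$.
\end{itemize}
Both are expressible in $\FO$.

\emph{Lower bound.} Let $T_1,\dots,T_D$ have width at most $d$. We construct correctly timed rounds with the following invariant.
\begin{quote}
$(*)$ After round $r$, all events are earlier than $z_r+1$, and none of $T_1,\dots,T_r$ holds $z_r$.
\end{quote}
For $r=0$, take the empty word. Suppose that $(*)$ holds for some $r<D$. The points held by $T_1,\dots,T_r$ form finitely many cosets of $\mathbb{Z}$. There is therefore an interval $I$ around $z_r+1$ as in Lemma~\ref{lem:blind}.

Feed $k(rd+1)$ events $a$ in $I$, divided into $rd+1$ groups of $k$ consecutive events. Which of these are last resets of clocks of $T_1,\dots,T_r$ does not depend on their timing. There are at most $rd$ such events, so some group contains none. Choose the timing so that $z_r+1$ lies strictly before this group and strictly after all earlier events.

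After all these events, $T_1,\dots,T_r$ hold no timestamp of the group. The component $T_{r+1}$ holds at most $d<k$ of them, since their fractional parts are distinct. Choose $i_{r+1}$ to select one that it does not hold. This timestamp is $z_{r+1}$.

Append the letter $i_{r+1}$ at a later time in $I$, and append $b_r$ at time $z_r+2$. Since $z_r+1<z_{r+1}<z_r+2$, neither new event occurs at a time in $z_{r+1}+\mathbb{Z}$, and both are earlier than $z_{r+1}+1$. Thus $(*)$ holds for $r+1$.

After round $D$, no component holds $z_D+2$. By Lemma~\ref{lem:blind}, the cascade gives the same answer whether the final $b$ occurs at $z_D+2$ or slightly later. Only the first of these words belongs to $Q_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basis}]
A one-clock DTA for $J_h$ counts the events $a$ at which its clock is at least $1$. At the $(h+1)$-st, it resets the clock and the count. It accepts a final $b$ if the clock equals $1$.

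Let $T_1,\dots,T_D$ be a cascade as in the statement. We maintain the invariant $(*)$ of the previous proof, with rounds consisting only of events $a$. Given $(*)$ for $r<D$, choose $I$ around $z_r+1$ as before. Shrink it so that $T_{r+1}$ holds no point of $I$ other than possibly $z_r+1$.

Feed $2h(rd+1)$ events $a$ in $I$. By Lemma~\ref{lem:blind}, some $2h$ consecutive events $e_1,\dots,e_{2h}$ contain no last reset of a clock of $T_1,\dots,T_r$, whatever the timing. For each $1\leq j\leq h$, choose a timing in which $z_r+1$ lies strictly before $e_j$ and strictly after all earlier events. In timing $j$, the timestamp of $e_{j+h}$ is $z_{r+1}$. It remains to find $j$ such that $T_{r+1}$ does not hold it at the end of the round. If $T_{r+1}$ has no clocks, any $j$ works.

Otherwise, classify the timings by the location of $T_{r+1}$ after $e_h$ and by the set of its clocks reset so far in this round. There are at most $n2^d$ classes. Since $h>nd2^d$, some class contains $d+1$ timings.

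The letters received by $T_{r+1}$ are the same in all timings. After $e_h$, a clock reset in this round has a value in $(0,1)$ at each event. Every other clock stays in a fixed open interval between consecutive integers, because time $z_r+1$ has passed. Within the class, $T_{r+1}$ therefore takes the same transitions for the rest of the round. The events after $e_h$ that are last resets of its clocks thus form one set, of size at most $d$. For some $j$ in the class, $e_{j+h}$ is outside this set, and then $T_{r+1}$ does not hold $z_{r+1}$.

All events of the round lie in $I$, so they are earlier than $z_{r+1}+1$. This proves $(*)$ for $r+1$. After round $D$, Lemma~\ref{lem:blind} shows that the cascade cannot distinguish a final $b$ at $z_D+1$ from a slightly later one. Only the first word belongs to $J_h$.
\end{proof}

\end{document}
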